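# Commutative Width and Depth Scaling Beyond Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the infinite-width and infinite-depth limits of a randomly initialized ReLU residual network commute. Hayou [1] proved commutativity of the neural covariance and correlation for two families of *stable* scalings, in which the squared branch factors have a bounded sum. We show that the correlation does not need stability. For every bounded sequence of factors, including the unscaled ResNet, the correlation at width $n$ stays within $O(n^{-1/2})$ of its infinite-width value at all layers simultaneously. The constant depends on neither the depth nor the inputs, and the rate is optimal. This holds even though the coordinates of the network need not remain approximately Gaussian. For the covariance, we obtain the exact error order $n^{-1/2}+\sum_l\alpha_{l,L}^4$ for every stable sequence. Together, these results give necessary and sufficient conditions for commutativity of both kernels.

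## 1 Introduction

A neural network can be enlarged by widening its layers or by adding more of them. The theory of signal propagation usually sends the width $n$ to infinity before the depth $L$. Its predictions apply to networks of other shapes only if the order of these limits does not matter.

Hayou and Yang [2] showed that the order does not matter for the covariance of a ResNet whose branches are multiplied by $L^{-1/2}$. Hayou [1] extended this to two families of layer-dependent factors $\alpha_{l,L}$. Both families are stable, meaning that $\sum_l\alpha_{l,L}^2$ is bounded, and the proofs use Gronwall estimates that deteriorate as this sum grows. This leaves a natural question: *is commutativity a consequence of stability, or does it hold more widely?*

We prove that, for the correlation, bounded factors suffice for a width error that is uniform in depth. We also remove the extra assumptions of [1] in the stable case and determine the optimal depth rate. Table 1 compares the results, with $h_L=\max_l\alpha_{l,L}^2$ and $e_L=\sum_l\alpha_{l,L}^4$.

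| Result | Scaling factors | Kernel | Distance to the limiting flow |
|---|---|---|---|
| [2] | $L^{-1/2}$ | covariance | $n^{-1/2}+L^{-1/2}$ |
| [1, Thm 2] | normalized, $Lh_L^2\to0$ | covariance | $n^{-1/2}+h_L+Lh_L^2$ |
| Theorem 1 | **any bounded sequence** | correlation | $n^{-1/2}+\min(h_L,e_L)$ |
| Theorem 2 | any stable sequence | covariance | $n^{-1/2}+e_L$, sharp |

*Table 1. The earlier results bound each layer separately in $L_2$. Ours bound the maximum over layers in every $L_p$.*

The proofs are in the appendix.

## 2 Related Work

- *Infinite-width limit.* The kernel recursion for ResNets was analyzed in [3], and stable scalings were introduced in [4]. Both works take the width limit first.

- *Infinite-depth limit.* Li, Nica and Roy [5] studied unscaled ResNets at proportional depth and width. They observed that fewer than half of the neurons are active on average, and explained this by a heuristic comparison with time-changed Brownian motion. We use an exact form of that comparison in Appendix E. For multilayer perceptrons, the finite-width evolution of the angle is studied in [6, 7], and the regime $L=o(n)$ in [8]. In that architecture the angle is a Markov chain, which is not true in a ResNet. Synchronization by noise in transformer models is studied in [9].

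- *Commutativity of the limits.* Besides [1, 2], there are results for controlled ResNets [10]. Recent work treats training, for linear ResNets [11] and for ResNets with two-layer blocks [12]. These works scale the branches so that the forward pass remains bounded. We know of no earlier estimate for unstable scalings that is uniform in depth.

## 3 Setup and Definitions

Let $\phi$ be the ReLU. For $a\in\mathbb R^d\setminus\{0\}$, consider

$$Y_0(a)=W_{in}a,\qquad Y_l(a)=Y_{l-1}(a)+\alpha_{l,L}W_l\,\phi(Y_{l-1}(a)),\quad 1\le l\le L.\tag{1}$$

All weights are independent. The entries of $W_{in}\in\mathbb R^{n\times d}$ are $\mathcal N(0,1/d)$, and those of $W_l\in\mathbb R^{n\times n}$ are $\mathcal N(0,1/n)$. The neural covariance and correlation are

$$q_{l,n}(a,b)=\frac{\langle Y_l(a),Y_l(b)\rangle}{n},\qquad c_{l,n}(a,b)=\frac{\langle Y_l(a),Y_l(b)\rangle}{\|Y_l(a)\|\,\|Y_l(b)\|}.$$

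The denominators are almost surely nonzero. We often omit $(a,b)$.

**Definition 1 (Commutativity [1]).** A function of the random network is *commutative* if, for all inputs, it converges in $L_2$ as $\min(n,L)\to\infty$.

**Definition 2 (Scaling sequences).** Put $t_l=\sum_{k\le l}\alpha_{k,L}^2$. A nonnegative array $\alpha$ is *bounded* if $\sup_Lh_L<\infty$, *stable* if $\sup_Lt_L<\infty$, and *normalized* if $t_L=1$ for all $L$.

**Limiting kernels.** Define

$$g(\cos\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}\quad(0\le\theta\le\pi),\qquad s_l=\frac{\alpha_{l+1,L}^2}{2+\alpha_{l+1,L}^2},\qquad \sigma_l=\prod_{k\le l}\Big(1+\frac{\alpha_{k,L}^2}{2}\Big).$$

For standard Gaussians $X,X'$ with correlation $c$, one has $2\mathbb E[\phi(X)\phi(X')]=c+g(c)$. The infinite-width kernels are therefore

$$c_0=\frac{\langle a,b\rangle}{\|a\|\|b\|},\qquad c_{l+1}=c_l+s_lg(c_l),\qquad q_l=\frac{\|a\|\|b\|}{d}\,\sigma_lc_l.\tag{2}$$

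Their continuous versions are given by $\mathsf c'=g(\mathsf c)/2$, $\mathsf c(0)=c_0$, and $\mathsf q(t)=d^{-1}\|a\|\|b\|e^{t/2}\mathsf c(t)$. This is the flow appearing in [1, 2].

## 4 Overview of Existing Results

### 4.1 Commutativity with Stable Sequences

The following summarizes Theorems 1 and 2 of [1]. Our proofs do not rely on it.

**Proposition 1 ([1]).**

1. If $\sum_{l\le L}|\alpha_{l,L}^2-\zeta_l^2|\to0$ for some $\zeta\in\ell_2$, then $q_{\lfloor tL\rfloor,n}$ is commutative for every $t\in(0,1]$.
2. If $\alpha$ is normalized and $Lh_L^2\to0$, then $\max_l\|q_{l,n}-\mathsf q(t_l)\|_{L_2}\le C(n^{-1/2}+h_L+Lh_L^2)$.

### 4.2 An Obstruction Without Stability

The method of [1] approximates the network by a process with independent Gaussian coordinates, uniformly in depth. Without stability, no such approximation need exist.

Take $\alpha\equiv1$ and fix $n$. From a state $x$ with $\phi(x)\neq0$, each coordinate is at most $\|\phi(x)\|$ and receives an independent Gaussian increment of standard deviation $\|\phi(x)\|/\sqrt n$. All coordinates therefore become negative in one step with probability at least $\mathbb P(\mathcal N(0,1)<-\sqrt n)^n$. Almost surely this eventually happens, and the state never moves again.

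Thus $q_{L,n}(a,a)/q_L(a,a)$ tends to $0$ if the depth limit is taken first, and to $1$ if the width limit is taken first. Rescaling the covariance by its infinite-width value does not restore commutativity. Moreover, any depth-uniform result for the correlation must control the rare excursions that lead to freezing.

## 5 Main Results: Commutativity Beyond Stability

### 5.1 Bounded Sequences of Scaling Factors

**Theorem 1 (Correlation at all depths).** For every $\bar\alpha>0$ and $2\le p<\infty$ there is a constant $C=C(\bar\alpha,p)$ with the following property. For all $n,L,d\ge1$, all nonzero $a,b\in\mathbb R^d$, and all factors $\alpha_{l,L}\in[0,\bar\alpha]$,

$$\Big\|\max_{0\le l\le L}|c_{l,n}-c_l|\Big\|_{L_p}\le\frac{C}{\sqrt n}.\tag{3}$$

Consequently,

$$\Big\|\max_{0\le l\le L}|c_{l,n}-\mathsf c(t_l)|\Big\|_{L_p}\le\frac{C}{\sqrt n}+2\min(h_L,e_L).\tag{4}$$

The rate in (3) is optimal, since $\mathbb E\,c_{0,n}^2=1/n$ for orthogonal inputs. No relation between $n$ and $L$ is assumed. By monotone convergence, (3) also bounds the supremum over all layers of one infinitely deep network. We prove (3) in Appendices A–E and (4) in Appendix F.

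### 5.2 Stable Sequences of Scaling Factors

**Theorem 2 (Sharp rates for the covariance).** Suppose that $t_L\le T$ and $2\le p<\infty$, and normalize $\|a\|^2=\|b\|^2=d$. There is $C=C(T,p)$ such that

$$\Big\|\max_{0\le l\le L}|q_{l,n}-q_l|\Big\|_{L_p}\le Cn^{-1/2},\qquad \Big\|\max_{0\le l\le L}|q_{l,n}-\mathsf q(t_l)|\Big\|_{L_p}\le C(n^{-1/2}+e_L).$$

For $a=b$, the second left-hand side is also at least $C^{-1}(n^{-1/2}+e_L)$.

For general inputs, multiply the bounds by $\|a\|\|b\|/d$. Normalized sequences satisfy $e_L\le\min(h_L,Lh_L^2)$, so Theorem 2 improves part 2 of Proposition 1. It also recovers part 1, as shown in Appendix F.

### 5.3 Characterization of Commutativity

**Corollary 1.** Let $\alpha$ be bounded, and choose a layer $l=l(L)\le L$ for each $L$.

1. The correlation $c_{l,n}$ is commutative if and only if the numbers $c_l$ converge as $L\to\infty$ for all inputs. The same equivalence holds for $q_{l,n}$ and $q_l$.
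2. If $t_l\to\infty$, the correlation is commutative with limit $1$, and the covariance is not commutative.
3. Suppose that $h_L\to0$. Then the correlation is commutative if and only if $t_l$ converges in $[0,\infty]$. The covariance is commutative if and only if $t_l$ converges in $[0,\infty)$.

*Examples.*

- *Uniform scaling.* For $\alpha_{l,L}=L^{-\beta}$, the output correlation is commutative for every $\beta\ge0$. Its limit is $c_0$ if $\beta>1/2$, $\mathsf c(1)$ if $\beta=1/2$, and $1$ if $\beta<1/2$. Proposition 1 covers only $\beta\ge1/2$.
- *Harmonic scaling.* Let $\alpha$ be normalized with $\alpha_{l,L}^2\propto1/l$. Neither part of Proposition 1 applies. Theorem 2 gives commutativity, with error of order $n^{-1/2}+(\log L)^{-2}$.

## 6 Outline of Proof Techniques

We measure depth by $\tau_l=\sum_{k<l}s_k$ and whiten the two pre-activation vectors by their accumulated conditional covariance. The whitened pair makes Ornstein–Uhlenbeck steps with random, adapted coefficients. The proof of Theorem 1 then has three parts.

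1. *Polynomial depth (Appendices B and C).* The whitened pair behaves like a Gaussian sample. After a tiny smoothing, its density with respect to Gaussian measure on $\mathbb R^{n\times2}$ is close to $1$ in $L_2$. This gives (3) while $\tau_l$ is polynomial in $n$.

2. *Finite-width contraction (Appendix D).* At infinite width, the fixed point $c=1$ is only marginally stable. We compute the $1/n$ correction to the drift of the logarithm of the angle. Averaged over depth, it is at most $(2/\pi-1+o(1))/n$, which is negative for every choice of factors. The angle therefore becomes exponentially small.

3. *Arbitrary depth (Appendix E).* Atypical states eventually occur, but they are too infrequent to undo this contraction until the network approaches the negative orthant. If it does, both trajectories are trapped there together with high probability.

## 7 Conclusion and Limitations

Stability is needed for the covariance to have a finite limit, but the infinite-width correlation is accurate at every depth without it.

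Our results concern ReLU networks with Gaussian weights, at initialization, and a fixed pair of inputs. We do not treat unbounded factors. Theorem 1 controls the absolute error in the correlation and makes no claim about the relative error in $1-c_l$.

## References

[1] S. Hayou. Commutative width and depth scaling in deep neural networks. arXiv:2310.01683, 2023. Journal version: *JMLR* 25(299), 2024.

[2] S. Hayou and G. Yang. Width and depth limits commute in residual networks. *ICML*, 2023.

[3] G. Yang and S. Schoenholz. Mean field residual networks: on the edge of chaos. *NeurIPS*, 2017.

[4] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet and J. Rousseau. Stable ResNet. *AISTATS*, 2021.

[5] M. Li, M. Nica and D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

[6] C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712.

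[7] M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

[8] S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

[9] A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi and M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.

[10] N. Muca Cirone, M. Lemercier and C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. arXiv:2303.17671.

[11] R. Zhang and S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

[12] L.-P. Chaintron, L. Chizat and J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.

[13] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

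[14] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

# Appendix

## A The Whitened Process

### A.1 Conventions

We drop $L$ from the notation, delete layers with zero factor, and extend the sequence indefinitely with factors $\bar\alpha$. By homogeneity we take $\|a\|^2=\|b\|^2=d$. Bound (3) is trivial if $a=b$ or if $n$ is bounded, so we assume that $a\ne b$ and that $n$ is large.

Constants $C,\kappa>0$ may change from line to line. They, and all $o(\cdot)$ terms, depend only on $\bar\alpha$ and $p$ unless otherwise indicated. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_Kn^{-K}$ for every $K$, with the same uniformity.

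We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L_r(\mathbb P)$ norm. The letter $G$ denotes a fresh standard Gaussian $n\times2$ matrix, and $\gamma$ is its law. The filtration of the layers is $(\mathcal F_l)$, enlarged by independent variables when necessary.

Note that $1-s_l\ge\kappa$ and $\alpha_{l+1}^2=2s_l/(1-s_l)$. Put

$$\tau_l=\sum_{k<l}s_k,\qquad k\oplus T=\min\{l:\tau_l\ge\tau_k+T\}.$$

Let $x_l=Y_l(a)$, $y_l=Y_l(b)$, and $Y_l=(x_l,y_l)\in\mathbb R^{n\times2}$. The actual angle is $\Theta_l=\arccos c_{l,n}$, and the infinite-width angle is $\theta_l=\arccos c_l$.

We have $-1\le g'\le0$ and $\kappa(1-c)^{3/2}\le g(c)\le(1-c)/2$. Hence $c\mapsto c+sg(c)$ is $1$-Lipschitz for $s\in[0,1]$, and $(1-c_l)^{-1/2}$ increases by at least $\kappa s_l$ at step $l$. Therefore

$$\theta_l\le\frac{C}{1+\tau_l},\qquad 1-c_{l+1}\ge(1-s_l/2)(1-c_l).\tag{5}$$

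Define the accumulated covariance by

$$V_0=\begin{pmatrix}1&c_0\\c_0&1\end{pmatrix},\qquad V_{l+1}=V_l+\alpha_{l+1}^2\Sigma(Y_l),\qquad\Sigma(Y)=\frac{\phi(Y)^\top\phi(Y)}n.\tag{6}$$

Given $\mathcal F_l$, the rows of $Y_{l+1}-Y_l$ are iid $\mathcal N(0,V_{l+1}-V_l)$. Let $\bar V_l$ be the matrix with diagonal entries $\sigma_l$ and off-diagonal entries $\sigma_lc_l$.

### A.2 Bounded Depth

The first lemma is a two-input version of the coupling in [1].

**Lemma 1.** Suppose that $\tau_k\le T$ and $\theta_l\ge\theta_*>0$ for $l<k$. The network can be coupled with adapted matrices $\bar Y_l$ having iid $\mathcal N(0,\bar V_l)$ rows, with $\bar Y_0=Y_0$, so that for every $r\ge2$,

$$\Big\|\max_{l\le k}\Big(\frac{|Y_l-\bar Y_l|}{\sqrt n}+|V_l-\bar V_l|+\Big|\frac{Y_l^\top Y_l}n-\bar V_l\Big|\Big)\Big\|_r\le\frac{C_{r,T,\theta_*}}{\sqrt n}.$$

*Proof.* Let $\bar\Sigma_l=(\bar V_{l+1}-\bar V_l)/\alpha_{l+1}^2$. Realize the increments of $Y$ and $\bar Y$ as $\alpha_{l+1}G_l\Sigma(Y_l)^{1/2}$ and $\alpha_{l+1}G_l\bar\Sigma_l^{1/2}$.

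The inequality $|(A^\top A)^{1/2}-(B^\top B)^{1/2}|\le\sqrt2|A-B|$ of [13] gives

$$|\Sigma(Y_l)^{1/2}-\Sigma(\bar Y_l)^{1/2}|\le\sqrt{2/n}\,|Y_l-\bar Y_l|.$$

Independence of the rows gives $\|\Sigma(\bar Y_l)-\bar\Sigma_l\|_r\le Cn^{-1/2}$. The same bound holds for the square roots, because the smallest eigenvalue of $\bar\Sigma_l$ is bounded below in terms of $\theta_*$.

By Burkholder's inequality, $\Delta_l=\|\max_{i\le l}|Y_i-\bar Y_i|\|_r$ satisfies $\Delta_l^2\le C\sum_{i<l}s_i(1+\Delta_i^2)$. Thus $\Delta_k\le C$ for every $r$. It follows that $\|\Sigma(Y_l)-\bar\Sigma_l\|_r\le Cn^{-1/2}$, which bounds the second term. For the third, use the first bound and Doob's inequality for the martingale $\bar Y_l^\top\bar Y_l/n-\bar V_l$. ∎

### A.3 Whitening

When $V_l$ is invertible, let $A_l=\operatorname{chol}(V_l)$ be its lower triangular Cholesky factor. Set

$$Z_l=Y_lA_l^{-\top},\qquad\cos\vartheta_l=\frac{(V_l)_{12}}{\sqrt{(V_l)_{11}(V_l)_{22}}},\qquad u_l=\tan\vartheta_l,$$

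and let $\Pi_{k,l}=A_l^{-1}A_k$ and $M_l=\Pi_{l,l+1}$. These matrices are contractions for $k\le l$. Given $\mathcal F_l$, the matrix $Z_{l+1}$ has the law of $Z_lM_l^\top+G(I-M_lM_l^\top)^{1/2}$.

For a function $f$ on $\mathbb R^2$, write $\langle f\rangle_Z$ for its average over the rows of $Z$. For $u\in[0,1]$, define

$$\psi_u(z)=\Big(\phi(z_1),\ z_2\int_0^1\mathbf 1\{z_1+ruz_2>0\}\,dr\Big)^\top,\qquad S(u,Z)=2\langle\psi_u\psi_u^\top\rangle_Z.$$

For $u>0$, the second coordinate of $\psi_u$ equals $(\phi(z_1+uz_2)-\phi(z_1))/u$. We have $|\psi_u(z)|\le|z|$. With $u=\tan\vartheta$, the mean of $S(u,G)$ is

$$\bar S(u)=I+\frac{g(\cos\vartheta)}{\sin\vartheta}\begin{pmatrix}0&1\\1&-2\cot\vartheta\end{pmatrix}.\tag{7}$$

Thus $\bar S$ is Lipschitz on $[0,1]$, $\bar S(0)=I$, $\bar S\succeq I/2$, and $(\bar S_{22}-\bar S_{11})(u)\le-\kappa u$.

Suppose that $\vartheta_l\le\pi/4$. Put $S_l=S(u_l,Z_l)$, $D_l=S_l-I$, and $\Gamma_l=Z_l^\top Z_l/n-I$. Homogeneity gives $A_l^{-1}\phi(A_lz)=\psi_{u_l}(z)$, so

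$$M_l^{-1}=\operatorname{chol}\Big(I+\frac{s_l}{1-s_l}S_l\Big)=\frac{\operatorname{chol}(I+s_lD_l)}{\sqrt{1-s_l}}.\tag{8}$$

The rows of $A_l$ are positive multiples of $(1,0)$ and $(1,u_l)$. Computing their angle in the inner products $I+s_lD_l$ and $I+\Gamma_l$ gives

$$u_{l+1}=u_lF(s_lD_l,u_l),\quad\tan\Theta_l=u_lF(\Gamma_l,u_l),\quad F(D,u)=\frac{\sqrt{\det(I+D)}}{1+D_{11}+uD_{12}}.\tag{9}$$

In the first identity the denominator is at least $1-s_l$, since $S_{11}+uS_{12}=2\langle\phi(z_1)\phi(z_1+uz_2)\rangle_Z\ge0$.

The integral defining $\psi_u$ is a function of $(z_1,uz_2)$ with gradient $O(1/|z_1|)$. Hence, if $|z-z'|\le n^{-8}$ and $|u-u'|\le n^{-8}$,

$$|\psi_u\psi_u^\top(z)-\psi_{u'}\psi_{u'}^\top(z')|+|zz^\top-z'z'^\top|\le C\eta(z),\tag{10}$$

where

$$\eta(z)=(1+|z|)^2\min\big\{1,\ (1+|z|)n^{-4}+\mathbf 1\{|z_1|\le n^{-4}\}\big\}.$$

The Gaussian $L_r$ norm of $\eta$ is at most $C_rn^{-4/r}$.

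### A.4 Regular Layers

Fix $\delta=n^{-2/5}$ and define

$$\xi(Z)=\sup_{0\le u\le1}|S(u,Z)-\bar S(u)|+|Z^\top Z/n-I|.$$

**Lemma 2.** We have $\|\xi(G)\|_r\le C_rn^{-1/2}$ for every $r$, and

$$\mathbb P\Big(\sup_{|Z-G|\le2n^{-9}}\xi(Z)>\delta\Big)\le e^{-\kappa n^{1/5}}.$$

*Proof.* The entries of $\psi_u\psi_u^\top$ are averages of functions $z_iz_j\mathbf 1_Q(z)$, where $Q$ is an intersection of two half-planes. These form a VC class with envelope $|z|^2$. For a fixed VC class and $r\ge2$, the $L_r$ norm of the supremum of the centered empirical means is at most $C_rn^{-1/2}$ times the $L_r$ norm of the envelope [14, Theorem 2.14.1]. This proves the first claim.

For the second, apply Bernstein's inequality on a grid of values of $u$ with mesh $n^{-8}$, to $G^\top G/n$, and to $\langle\eta\rangle_G$. Then use (10). ∎

Call layer $l$ **regular** if $0<\vartheta_l\le\pi/4$ and $\xi(Z_l)\le\delta$. At such a layer, $I/4\preceq S_l\preceq CI$ and $|D_l|\le C(u_l+\delta)$. By (8) and (9),

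$$\|M_l\|\le e^{-s_l/8},\qquad V_{l+1}\preceq e^{Cs_l}V_l,\qquad\Big|\log\frac{u_{l+1}}{u_l}\Big|\le Cs_l(u_l+\delta).\tag{11}$$

Replacing $S_l$ by $\bar S(u_l)$ in (9) gives the infinite-width step (2), and changes $\log F$ by at most $Cs_l|S_l-\bar S(u_l)|$. With $\xi_l=|S_l-\bar S(u_l)|+|\Gamma_l|\le\delta$, we obtain

$$|\cos\vartheta_{l+1}-\cos\vartheta_l-s_lg(\cos\vartheta_l)|\le Cs_l\vartheta_l^2\xi_l,\qquad|c_{l,n}-\cos\vartheta_l|\le C\vartheta_l^2|\Gamma_l|.\tag{12}$$

For a large constant $C_0$, it follows that $(1-\cos\vartheta_l)^{-1/2}$ increases by at least $\kappa s_l$ when $\vartheta_l\ge C_0\delta$. When $\vartheta_l<C_0\delta$, (11) gives $\vartheta_{l+1}\le2C_0\delta$. So if layers $k,\dots,l-1$ are regular,

$$\vartheta_l\le\max\Big\{C\delta,\ \min\Big(\vartheta_k,\frac{C}{1+\tau_l-\tau_k}\Big)\Big\}.\tag{13}$$

## B Gaussian Comparison: The Auxiliary Process

### B.1 Persistence of Regularity

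The next proof completes a martingale to a prescribed covariance, a device familiar from martingale central limit theorems.

**Lemma 3.** Let $(X_l)_{l\ge k}$ be adapted $n\times2$ matrices. Suppose that the rows of $X_k$ are iid $\mathcal N(0,U_k)$, with $U_k$ deterministic. Suppose also that $U_{l+1}\succeq U_l$ is $\mathcal F_l$-measurable and that, given $\mathcal F_l$, the rows of $X_{l+1}-X_l$ are iid $\mathcal N(0,U_{l+1}-U_l)$.

Then w.o.p. the following holds for every $l$ with $n^{-1}I\preceq U_l\preceq e^{\log^4n}I$: every $Z$ within distance $n^{-9}$ of $X_l\operatorname{chol}(U_l)^{-\top}$ satisfies $\xi(Z)\le\delta$.

*Proof.* Choose a deterministic set of at most $e^{C\log^4n}$ matrices such that each $U$ in the stated range satisfies $U\preceq U'\preceq(1+n^{-20})U$ for some $U'$ in the set. Fix one such $U'\succeq U_k$.

Let $\ell$ be the first layer at which $U_\ell\preceq U'\preceq(1+n^{-20})U_\ell$ and the conclusion fails. For $N\ge k$, put

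$$\ell'=\ell\wedge N\wedge\min\{l:U_{l+1}\not\preceq U'\}.$$

This is a stopping time, and it equals $\ell$ on $\{\ell\le N\}$. For every $B\in\mathbb R^{n\times2}$, the process $\exp\big(\mathrm i\operatorname{tr}(B^\top X_l)+\frac12\operatorname{tr}(BU_lB^\top)\big)$ stopped at $\ell'$ is a bounded martingale. Hence

$$\hat Z=\big(X_{\ell'}+G(U'-U_{\ell'})^{1/2}\big)\operatorname{chol}(U')^{-\top}$$

has law exactly $\gamma$.

If $\ell\le N$ and $|G|,|\hat Z|\le2\sqrt n$, then $\hat Z$ is within $Cn^{-19/2}\le n^{-9}$ of $X_\ell\operatorname{chol}(U_\ell)^{-\top}$. Lemma 2 gives $\mathbb P(\ell\le N)\le Ce^{-\kappa n^{1/5}}$. Let $N\to\infty$ and sum over $U'$. ∎

When $V_k$ is invertible, define the *auxiliary process started at $k$* by

$$Z_l^{[k]}=Z_l+(G-Z_k)\Pi_{k,l}^\top.$$

It starts with law $\gamma$ and uses the same coefficients and noise as $Z_l$. Condition on $\mathcal F_k$ and apply Lemma 3 to $X_l=G+(Y_l-Y_k)A_k^{-\top}$ and $U_l=A_k^{-1}V_lA_k^{-\top}$, whose whitened version is $Z_l^{[k]}$. Then w.o.p., for all $l\ge k$ with $V_l\preceq e^{\log^4n}V_k$,

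$$|Z_l|\le|Z_k|+4\sqrt n,\qquad\text{and}\qquad\xi(Z_l)\le\delta\ \text{ if }\ (|Z_k|+2\sqrt n)\|\Pi_{k,l}\|\le n^{-9}.\tag{14}$$

**Lemma 4.** Let $\chi$ be the first layer $l\ge k$ that is not regular. Conditionally on $\mathcal F_k$, w.o.p. $\tau_\chi-\tau_k\notin[2\log^2n,n^{15}]$.

*Proof.* Assume that $k$ is regular and that (14) holds for each starting layer $k\oplus m$, $m=0,\dots,n^{15}$. If $\tau_\chi-\tau_k$ lies in the stated interval, one of these layers $j$ satisfies $\log^2n\le\tau_\chi-\tau_j\le2\log^2n$.

By (11), $V_\chi\preceq e^{C\log^2n}V_j$ and $\|\Pi_{j,\chi}\|\le e^{-(\log^2n)/8}$. Since $|Z_j|\le2\sqrt n$, (14) gives $\xi(Z_\chi)\le\delta$. Also $\vartheta_\chi\le\pi/4$ by (13). So $\chi$ is regular, a contradiction. ∎

### B.2 A Density Estimate

For a $2\times2$ contraction $M$, define

$$P_M\Phi(Z)=\mathbb E\,\Phi\big(ZM^\top+G(I-MM^\top)^{1/2}\big).$$

This operator preserves each Wiener chaos of $L_2(\gamma)$. On the $m$-th chaos it acts as the $m$-th tensor power of $I_n\otimes M^\top$ [15, Chapter 4]. In particular, $P_{\lambda I}$ multiplies that chaos by $\lambda^m$ and commutes with every $P_M$. We write $\|\cdot\|_\gamma$ for the $L_2(\gamma)$ norm.

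The next argument is a discrete Gaussian analogue of the classical perturbation method for nearly constant diffusion coefficients; see [16].

**Lemma 5.** Let $j\le l$ with $\tau_l-\tau_j\le n$. Let $(\tilde Z_i)_{j\le i\le l}$ be adapted, with $\tilde Z_j\sim\gamma$ and conditional transition kernels $P_{\bar M_i+s_iE_i}$. Assume that $\bar M_i$ is deterministic, $E_i$ is $\mathcal F_i$-measurable, and

$$\|\bar M_i\|\le1-\kappa s_i,\qquad\|I-\bar M_i\|\le Cs_i,\qquad|E_i|\le\varepsilon,\qquad n^{-1}\le\varepsilon\le Cn^{-1/5}.$$

Put $\lambda=1-n^{-20}$ and $Z_i^\circ=\lambda^2\tilde Z_i+\sqrt{1-\lambda^4}\,G$.

(i) For each $i$, w.o.p. $|Z_i^\circ-\tilde Z_i|\le n^{-9}$. The density $\varrho_i$ of $Z_i^\circ$ with respect to $\gamma$ satisfies

$$\|\varrho_i-1\|_\gamma\le C\varepsilon\log n,\qquad\text{and hence}\qquad\|H(Z_i^\circ)\|_r\le2\|H\|_{L_{2r}(\gamma)}\tag{15}$$

for every function $H$ and every $r\ge1$.

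(ii) Let $\Phi\in L_2(\gamma)$ be centered. Let $\Phi^{(l)}$ be its projection onto the chaoses of order at most $n^{23}$, and let $\Phi^{(i)}=P_{\bar M_i}\Phi^{(i+1)}$. Write $\dot P_i[B]=\partial_rP_{\bar M_i+rB}|_{r=0}$. For any matrix-valued functions $B_i$ with $\|B_i\|_{L_4(\gamma)}\le\varepsilon$,

$$\mathbb E\Phi(Z_l^\circ)=\sum_{i=j}^{l-1}s_i\int\big(\dot P_i[B_i(Z)]\Phi^{(i+1)}\big)(Z)\,\gamma(dZ)+\mathcal R,\tag{16}$$

where

$$|\mathcal R|\le C\|\Phi\|_\gamma\Big(\varepsilon^{3/2}\log^2n+\sum_is_iw_i\|E_i-B_i(Z_i^\circ)\|_2\Big).$$

The weights satisfy $\sum_is_iw_i\le C\log n$, and $w_i\le Ce^{-\kappa(\tau_l-\tau_i)}$ when $\tau_l-\tau_i\ge1$.

*Proof.* *High chaoses.* For a scalar $\mu\in[0,1]$ and a standard Gaussian $X$,

$$\mathbb Ee^{(\mu z+\sqrt{1-\mu^2}X)^2/4}\le\Big(\frac{2}{1+\mu^2}\Big)^{1/2}e^{z^2/4}.$$

Applying this to the singular values of each step gives $\mathbb Ee^{|\tilde Z_i|^2/4}\le2^ne^{Cn(\tau_i-\tau_j)}\le e^{Cn^2}$. This implies the claim about $|Z_i^\circ-\tilde Z_i|$.

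The density of $\lambda Z+\sqrt{1-\lambda^2}G$ has $L_2(\gamma)$ norm at most $(1-\lambda^4)^{-n/2}e^{|Z|^2/4}$. So $\varrho_i$ is $P_{\lambda I}$ applied to a function of norm at most $e^{Cn^2}$. Its projection onto orders above $n^{23}$ therefore has norm at most $e^{Cn^2-n^3}\le e^{-n}$.

*Low chaoses.* On the $m$-th chaos, expand in the four entries of $E$:

$$P_{\bar M_i+s_iE}-P_{\bar M_i}=s_i\sum_{|\nu|\ge1}E^\nu T_{i,\nu}.$$

For complex $E$ in a small fixed polydisc, the tensor-power description bounds the norm of the left side by $Cs_ime^{-\kappa ms_i}$. Cauchy's estimates give

$$\|T_{i,\nu}\Phi^{(i+1)}\|_\gamma\le C^{|\nu|}w_i\|\Phi\|_\gamma,\qquad w_i=w(\tau_l-\tau_i),\qquad w(t)=\max_{1\le m\le n^{23}}me^{-\kappa mt}.$$

Since $w$ is decreasing, $\sum_is_iw_i\le\int_0^\infty w\le C\log n$.

Smoothing commutes with each transition, and $\mathbb E\Phi^{(j)}(Z_j^\circ)=0$. Telescoping therefore gives

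$$\mathbb E\Phi^{(l)}(Z_l^\circ)=\sum_{i=j}^{l-1}s_i\sum_{|\nu|\ge1}\mathbb E\big[E_i^\nu\,(T_{i,\nu}\Phi^{(i+1)})(Z_i^\circ)\big].\tag{17}$$

Each expectation on the right has absolute value at most $(C\varepsilon)^{|\nu|}w_i\|\varrho_i\|_\gamma\|\Phi\|_\gamma$. By duality,

$$\|\varrho_l-1\|_\gamma\le e^{-n}+C\varepsilon\log n\,\max_{i<l}\|\varrho_i\|_\gamma.$$

Induction on $l$ gives $\|\varrho_l\|_\gamma\le2$ and the first part of (15). The second part is Cauchy–Schwarz.

*First-order term.* The terms of (17) with $|\nu|\ge2$ contribute $O(\varepsilon^2\log n\,\|\Phi\|_\gamma)$. For $|\nu|=1$, let $e(Z)=\mathbb E[E_i^\nu\mid Z_i^\circ=Z]$. The corresponding expectation is $\int e\varrho_i\,T_{i,\nu}\Phi^{(i+1)}\,d\gamma$. We have $\|e\varrho_i-e\|_\gamma\le C\varepsilon^2\log n$. By Jensen's inequality and Cauchy–Schwarz,

$$\|e-B_i^\nu\|_\gamma^2\le\|E_i-B_i(Z_i^\circ)\|_2^2+\|\varrho_i-1\|_\gamma\|e-B_i^\nu\|_{L_4(\gamma)}^2.$$

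The last term is at most $C\varepsilon^3\log n$. Replacing $e\varrho_i$ by $B_i^\nu$ proves (16). ∎

## C The Width Rate at Polynomial Depth

Let $k_0$ be the first layer with $\theta_{k_0}\le\pi/8$. By (5), $\tau_{k_0}\le C$, and $\theta_{k_0}\ge\kappa$ if $k_0>0$.

**Proposition 2.** W.o.p., all layers $l\ge k_0$ with $\tau_l\le2n^{14}$ are regular. Moreover,

$$\Big\|\max_{\tau_l\le2n^{14}}|c_{l,n}-c_l|\Big\|_p\le Cn^{-1/2}.$$

*Proof.* Lemma 1 gives the error bound for $l\le k_0$. It also shows that $\Omega=\{|V_{k_0}-\bar V_{k_0}|\le\delta\}$ holds w.o.p. If $k_0=0$, these two matrices are equal.

*Regularity.* Let $\bar A=\operatorname{chol}(\bar V_{k_0})$, and apply Lemma 3 to $X_l=Y_l\bar A^{-\top}$, $l\ge0$. On $\Omega$, induction with (11) and (13) shows that, w.o.p., layers $k_0,\dots,k_0\oplus2\log^2n$ are regular. Lemma 4 then gives the first assertion.

*Reduction.* On $\Omega$, let $\chi$ be the first irregular layer from $k_0$ onward. Off $\Omega$, put $\chi=k_0$. Since correlations are bounded, it suffices to treat $k_0\le l<\chi$.

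If $\tau_l\ge1/\delta$, then (5), (12) and (13) give $|c_{l,n}-c_l|\le C\delta^2\le Cn^{-1/2}$. Assume from now on that $\tau_l<1/\delta$. Then $\vartheta_l\le C/(1+\tau_l)$. Since the step (2) is $1$-Lipschitz, (12) gives

$$|\cos\vartheta_l-c_l|\le C|V_{k_0}-\bar V_{k_0}|+C\sum_{i=k_0}^{l-1}\frac{s_i\xi_i}{(1+\tau_i)^2},\qquad|c_{l,n}-\cos\vartheta_l|\le\frac{C|\Gamma_l|}{(1+\tau_l)^2}.\tag{18}$$

The weights $s_i(1+\tau_i)^{-2}$ have a bounded sum. In particular, $|\vartheta_l-\theta_l|\le C\sqrt\delta$.

*Bounding $\xi_l$.* Define $\bar M_i$ by (8), with $\bar S(\tan\theta_i)$ in place of $S_i$. Put $\tilde Z_{k_0}=\bar Y_{k_0}\bar A^{-\top}$, which has law $\gamma$, and

$$\tilde Z_l=Z_l+(\tilde Z_{k_0}-Z_{k_0})\Pi_{k_0,l}^\top\qquad(k_0<l\le\chi).$$

After $\chi$, continue with the kernels $P_{\bar M_i}$. Lemma 5 applies with $\varepsilon=C\sqrt\delta$. By (10), w.o.p. $\xi(\tilde Z_l)\le\xi(Z_l^\circ)+C\langle\eta\rangle_{Z_l^\circ}$. The right side has $L_p$ norm at most $Cn^{-1/2}$, by (15), Lemma 2 and the moment bound for iid averages.

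If $k_0=0$, then $\tilde Z_l=Z_l$ for $l<\chi$. If $k_0>0$, Lemma 1 bounds every moment of $\mathbf 1_\Omega|\tilde Z_{k_0}-Z_{k_0}|$ by a constant. In this case (11) also gives $u_l\ge\kappa(1+\tau_l)^{-C}$, so $\|\Pi_{k_0,l}\|/u_l\le C$. As $\psi_u$ is $(C/u)$-Lipschitz,

$$\xi_l\le\xi(\tilde Z_l)+\frac Cn|\tilde Z_{k_0}-Z_{k_0}|\,(|Z_l|+|\tilde Z_l|)\qquad(l<\chi).$$

In both cases we conclude that $\|\xi_l\mathbf 1_{l<\chi}\|_p\le Cn^{-1/2}$. This controls the first bound in (18), including its maximum over $l$.

*The maximum of $\Gamma_l$.* Consider the window $k=k_0\oplus m\le l<k_0\oplus(m+1)$, on the event $k<\chi$. The process

$$N_l=A_k^{-1}(Y_l^\top Y_l/n-V_l)A_k^{-\top}$$

is a martingale starting at $\Gamma_k$, and $\Gamma_l=\Pi_{k,l}N_l\Pi_{k,l}^\top$. Before $\chi$, its increments have conditional $L_p$ norm at most $C\sqrt{s_l/n}$, by (11) and conditional independence of the rows. Burkholder's inequality bounds the $L_p$ norm of $\max_l|\Gamma_l|\mathbf 1_{l<\chi}$ over this window by $Cn^{-1/2}$. Summing over $m$ with weights $(1+m)^{-2}$ finishes the proof. ∎

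## D Contraction of the Angle at Finite Width

**Proposition 3.** Condition on $\mathcal F_k$ and suppose that $0<\vartheta_k\le C\delta$. Let $\chi$ be the first irregular layer from $k$ onward, and fix $T\in[n^9,n^{14}]$. Then w.o.p. either $\chi<k\oplus T$ or

$$u_{k\oplus T}\le u_ke^{-T/(10n)}.$$

*Proof.* For $l\ge k$, define

$$X_l=\begin{cases}s_l^{-1}\log(u_{l+1}/u_l),&l<\chi,\\-n^2,&l\ge\chi.\end{cases}$$

For $l<\chi$, both $u_l$ and $|D_l|$ are at most $C\delta$, by (13). Expanding (9) gives

$$X_l=\frac{(D_l)_{22}-(D_l)_{11}}2+\frac{s_l}4Q(D_l)+O(\delta u_l+\delta^3),\qquad Q(D)=D_{11}^2-D_{22}^2-2D_{12}^2.\tag{19}$$

In particular, $X_l\le C\delta$ always.

Define $b_l\in[0,1]$ by $b_0=0$ and $b_{l+1}=(1-s_l)b_l+s_l^2$. We claim that, whenever $j\ge k$ and $\log^2n\le\tau_l-\tau_j\le\log^2n+1$,

$$\mathbb E[X_l\mid\mathcal F_j]\le\frac{-1/3+b_l-s_l}{n}.\tag{20}$$

In Steps 1–3, all probabilities and norms are conditional on $\mathcal F_j$. If $\mathbb P(\chi\le l)>n^{-2}$, the left side of (20) is at most $C\delta-1$, and the claim holds. So assume that $\mathbb P(\chi\le l)\le n^{-2}$, which implies $j<\chi$. Put $u=u_j$ and $\Delta=u+1/n$.

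**Step 1: comparison with the auxiliary process.** Let $r_i=\sqrt{1-s_i}$ and $\bar M_i=r_iI$. Set $\tilde Z_i=Z_i^{[j]}$ up to $\chi$, and continue afterward with $P_{\bar M_i}$. By (8), Lemma 5 applies with $\varepsilon=C\delta$ and

$$E_i=-r_i\Lambda(D_i)\mathbf 1_{i<\chi}+O(\delta^2),\qquad\Lambda(D)=\begin{pmatrix}D_{11}/2&0\\D_{12}&D_{22}/2\end{pmatrix}.$$

Consider $i\le l$ with $\tau_i-\tau_j\ge\frac12\log^2n$. By (11) and Lemma 5(i), outside an event of probability $2n^{-2}$,

$$\chi>l,\qquad|Z_i-Z_i^\circ|\le n^{-8},\qquad|u_i/u-1|\le C\delta\log^2n.$$

Let $\eta_u(z)=|z|^2\mathbf 1\{|z_1|\le2u|z_2|\}$. We have $\psi_v=\psi_0$ on $\{|z_1|>v|z_2|\}$, and $|\partial_v\psi_v|\le|z_2|/v$. Hence, off the exceptional event,

$$|\psi_{u_i}\psi_{u_i}^\top-\psi_0\psi_0^\top|\le C\eta_u,\qquad|\psi_{u_i}\psi_{u_i}^\top-\psi_u\psi_u^\top|\le C\delta\log^2n\;\eta_u.$$

Every fixed Gaussian moment of $\eta_u$ is $O(u)$. Rosenthal's inequality and (15) give

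$$\|\langle\eta_u\rangle_{Z_i^\circ}\|_2\le C\big(u+\sqrt{u/n}+u^{1/4}n^{-3/4}\big)\le C\Delta.$$

Also by (15), $\langle\eta\rangle_{Z_i^\circ}$ has $L_1$ norm $O(n^{-2})$ and $L_2$ norm $O(n^{-1})$. With $D(Z)=S(0,Z)-I$, estimate (10) now yields

$$\|D_i\mathbf 1_{i<\chi}-D(Z_i^\circ)\|_2\le C\Delta,\qquad\|D_l\mathbf 1_{l<\chi}-(S(u,Z_l^\circ)-I)\|_1=o(\Delta).\tag{21}$$

The exceptional event contributes $O(1/n)$ to the first norm and $O(\delta/n)$ to the second. This follows from Hölder's inequality and $\|\xi(Z_i^\circ)\|_4\le Cn^{-1/2}$.

**Step 2: the quadratic term.** Write $H=\mathbf 1\{z_1>0\}$. The entries $D_{11},D_{22},D_{12}$ of $D(Z)$ are the row averages of

$$d_{11}=2Hz_1^2-1,\qquad d_{22}=2Hz_2^2-1,\qquad d_{12}=2Hz_1z_2.$$

These are centered, with Gaussian variances $5$, $5$ and $2$. Hence $\int Q(D)\,d\gamma=-4/n$. By (21) and (15),

$$\mathbb E[Q(D_l)\mathbf 1_{l<\chi}]=-4/n+o(\Delta).\tag{22}$$

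**Step 3: the linear term.** Let $\Phi_v(Z)=(S_{22}-S_{11})(v,Z)-(\bar S_{22}-\bar S_{11})(v)$. We have $\|\Phi_u-\Phi_0\|_\gamma\le C\sqrt{u/n}\le C\Delta$. Since this difference is centered, (15) gives $\mathbb E(\Phi_u-\Phi_0)(Z_l^\circ)=o(\Delta)$. Combining (7), (19), (21) and (22),

$$\mathbb EX_l\le-\kappa u-\frac{s_l}n+\frac12\mathbb E\Phi_0(Z_l^\circ)+o(\Delta).\tag{23}$$

Apply (16) to $\Phi_0$, with $B_i=-r_i\Lambda(D(\cdot))$. Here $\|\Phi_0\|_\gamma\le Cn^{-1/2}$. Indices with $\tau_i-\tau_j<\frac12\log^2n$ have $w_i\le Ce^{-\kappa\log^2n}$, and (21) controls the others. Thus

$$|\mathcal R|\le Cn^{-1/2}\big(\delta^{3/2}\log^2n+\Delta\log n\big)=o(\Delta).$$

To compute the main term, put $N_{ab}=(z_b-\partial_b)\partial_a$. The derivative of $P_M$ at $M=I$ in the entry $M_{ab}$ is $N_{ab}$, summed over the rows. Define

$$f_1=2H(z_1^2-1),\qquad f_2=2H(z_2^2-1),$$

so that $\Phi_0(Z)=\langle f_2-f_1\rangle_Z$. The Gaussian adjoint of $N_{ab}$ is $N_{ba}$. Direct differentiation, in the weak sense, gives

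$$\tfrac12N_{11}d_{11}=f_1,\qquad\tfrac12N_{22}d_{22}=f_2,\qquad N_{12}d_{12}=f_2.$$

With $\rho_i=r_ir_{i+1}\cdots r_{l-1}$, the main term of (16) is therefore

$$\frac1n\sum_{i=j}^{l-1}s_iK(\rho_i),\qquad K(\rho)=-\sum_{m=1}^{n^{23}}\rho^m\big\langle f_{1,m}+2f_{2,m},\ f_{2,m}-f_{1,m}\big\rangle.$$

Here $f_{a,m}$ is the projection of $f_a$ onto the $m$-th chaos on $\mathbb R^2$. The functions $f_{1,m}$ and $f_{2,m}$ are orthogonal, so the coefficient of $\rho^m$ is $\|f_{1,m}\|^2-2\|f_{2,m}\|^2$.

Use $2H=1+\operatorname{sign}z_1$. The squared norms of the first two chaoses of $f_1$ are $2/\pi$ and $2$, and the remaining ones sum to $2-2/\pi$. The squared norms of the first three chaoses of $f_2$ are $0$, $2$ and $4/\pi$. For $0\le\rho\le1$, it follows that

$$K(\rho)\le\frac2\pi\rho-2\rho^2+\Big(2-\frac{10}\pi\Big)\rho^3\le\frac2\pi\rho-2\rho^2.$$

With $\rho_l=1$, we have $s_i\rho_i\le2(\rho_{i+1}-\rho_i)$ and $s_i\rho_i^2=\rho_{i+1}^2-\rho_i^2-s_i^2\rho_{i+1}^2$. Hence

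$$\sum_is_i\rho_i\le2,\qquad\sum_is_i\rho_i^2\ge1-\rho_j^2-b_l=1-b_l-o(1).$$

Substituting into (23),

$$\mathbb EX_l\le-\kappa u+\frac{2/\pi-1+b_l-s_l}{n}+o(u+1/n).$$

Since $2/\pi-1<-1/3$, this proves (20).

**Step 4: summation.** Divide the layers from $k$ to $k\oplus T$ into $N\ge T/(n^2+1)-1$ consecutive groups of $\tau$-length between $n^2$ and $n^2+1$, followed by a remainder of length less than $n^2$.

The terms $s_l(b_l-s_l)=b_l-b_{l+1}$ telescope. Use $X_l\le C\delta$ during the first $\log^2n$ units of a group and (20) afterward. The sum of $s_lX_l$ over a group then has conditional mean at most $-n/4$, given the past at the start of that group. Its absolute value is at most $2n^4$.

By Azuma's inequality, the total over the $N$ groups is at most $-Nn/8$, except with probability $e^{-\kappa N/n^6}\le e^{-\kappa n}$. The remainder contributes at most $n^2$. The whole sum is thus at most $-T/(10n)$ w.o.p. On $\{\chi\ge k\oplus T\}$, it equals $\log(u_{k\oplus T}/u_k)$. ∎

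Set $k_1=(0\oplus n)\oplus n^{14}$. Propositions 2 and 3, together with (9) and (13), give

$$0<\Theta_{k_1}\le e^{-n^{12}}\quad\text{w.o.p.}\tag{24}$$

Once $Y_l$ has rank two, it keeps rank two almost surely, because its next Gram determinant is a nonzero polynomial in the weights. All subsequent angles are therefore positive.

## E Arbitrary Depth

### E.1 Trapping Near the Negative Orthant

For $x\in\mathbb R^n$, let $m_7(x)=\min_{|I|=7}|x_I|$, where $x_I$ is the restriction of $x$ to the coordinates in $I$. This function is $1$-Lipschitz.

**Lemma 6.** There is $K=K(p)$ such that the following holds with $\epsilon_0=n^{-K}$. If $|\phi(x_k)|\le3\epsilon_0^8m_7(x_k)$, then with conditional probability at least $1-n^{-p}$,

$$\sup_{l\ge k}|x_l-x_k|\le|x_k|/n.$$

*Proof.* We may assume that $\phi(x_k)\ne0$. At most six coordinates have absolute value below $m_7(x_k)/3$. So for some $r=\epsilon_0^jm_7(x_k)/3$ with $0\le j\le6$, no coordinate has absolute value in $[\epsilon_0r,r)$.

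Let $I$ index the coordinates of absolute value below $\epsilon_0r$. Since $r>|\phi(x_k)|$, all other coordinates are at most $-r$, and $1\le|I|\le6$.

For a small absolute constant $\beta>0$, there is a function $\Psi$ on $\mathbb R^I$ that is homogeneous of degree $\beta$, is smooth and positive away from $0$, and satisfies

$$\nabla^2\!\cdot\Psi(w):=\sum_{i\in I}\partial_i^2\Psi(w)\le-\kappa|w|^{\beta-2}\qquad\text{whenever }\phi(w)\ne0.$$

If $|I|=1$, take $|w|^\beta$. Otherwise, choose a smooth function $h$ on the sphere whose spherical Laplacian is $-10$ outside the open negative orthant. It exists because one can add a bump inside that orthant to give the right side mean zero. Then $\Psi(w)=|w|^\beta(1+\beta h(w/|w|))$ has Laplacian

$$\beta|w|^{\beta-2}\big[(\beta+|I|-2)(1+\beta h)-10\big]$$

on the required set.

Put $w_l=(x_l)_I$. Let $\ell$ be the first layer $l\ge k$ with $|w_l|>\sqrt{\epsilon_0}\,r$ or $|x_l-x_k|>r/n$. Before $\ell$, the coordinates outside $I$ are negative. The variance of each coordinate increment is therefore

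$$\varsigma_l=\alpha_{l+1}^2|\phi(w_l)|^2/n\le\bar\alpha^2|w_l|^2/n.$$

By homogeneity, the second-order Taylor remainder of $\Psi$ at $w$ with increment $e$ is at most $C|e|^3|w|^{\beta-3}$, for all $e$. For large $n$ and $l<\ell$, this gives

$$\mathbb E[\Psi(w_{l+1})\mid\mathcal F_l]\le\Psi(w_l)-\kappa\varsigma_l|w_l|^{\beta-2}.$$

Since $\Psi(w_k)\le C(\epsilon_0r)^\beta$, optional stopping shows that the first exit condition occurs at $\ell$ with probability at most $C\epsilon_0^{\beta/2}$. It also shows that $\mathbb E\sum_{k\le l<\ell}\varsigma_l\le C\epsilon_0r^2$.

Thus $\mathbb E|x_{l\wedge\ell}-x_k|^2\le Cn\epsilon_0r^2$ for all $l$, and the second exit condition occurs at $\ell$ with probability at most $Cn^3\epsilon_0$. Choose $K$ large and note that $r\le|x_k|$. ∎

### E.2 Frequency of Atypical States

Put $v_l=(V_l)_{11}$ and $\hat x_l=x_l/\sqrt{v_l}$, which is the first column of $Z_l$. Define

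$$\mathcal H=\{z\in\mathbb R^n:|z|^2\le2n,\ |\phi(z)|^2\ge n/4\},\qquad\zeta=\min\{l\ge k_1:|\phi(x_l)|\le\epsilon_0^8m_7(x_l)\}.$$

We allow $\zeta=\infty$.

**Lemma 7.** W.o.p., the following statements hold.

1. For all $l$, $\log v_l\le C\tau_l+n$ and $|x_l|/m_7(x_l)\le e^{2n}(1+\log v_l)^2$.
2. For every integer $N\ge1$, the set $\{\tau_l:k_1\le l<\zeta,\ \log v_l<N,\ \hat x_l\notin\mathcal H\}$ can be covered by at most $Nn^{-30}$ unit intervals.

*Proof.* We have $\mathbb E|x_l|^2=n\mathbb Ev_l$, so $\mathbb Ev_l\le\prod_{i\le l}(1+\alpha_i^2)\le e^{C\tau_l}$. Markov's inequality at the layers $0\oplus m$, a union bound over $m$, and monotonicity of $v_l$ give the bound on $\log v_l$.

By the strong Markov property, we can realize $x_l=B(v_l)$ for a standard Brownian motion $B$ in $\mathbb R^n$. Then $\hat x_l=O(\log v_l)$, where $O(t)=e^{-t/2}B(e^t)$ is a stationary Ornstein–Uhlenbeck process. Let

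$$R_m=\sup_{m\le t\le m+1}\Big(|O(t)|+\frac1{m_7(O(t))}\Big).$$

Brownian motion in $\mathbb R^7$ started at $w$ hits the ball of radius $r$ with probability at most $(r/|w|)^5$. Integrating over a Gaussian $w$ and summing over sets of seven coordinates gives $\mathbb ER_0^4\le Cn^7$. Hence, w.o.p., $R_m\le e^n(m+1)$ for all $m\ge0$. This completes part 1.

Let $\mathcal B_m$ be the event that $O(t)\notin\mathcal H$ for some $t\in[m,m+1]$. We have $\mathbb P(\mathcal B_m)\le e^{-\kappa n}$. Indeed, on a sufficiently fine fixed grid, $|O|/\sqrt n$ and $|\phi(O)|/\sqrt n$ concentrate exponentially around $1$ and $2^{-1/2}$. The oscillation within each cell exceeds $\sqrt n/10$ with exponentially small probability.

The layers $k_1\le l<\zeta$ with $\log v_l\in[m,m+1)$ are consecutive. By the definition of $\zeta$, each satisfies

$$v_{l+1}-v_l\ge\frac{2s_le^m\epsilon_0^{16}}{nR_m^2}.$$

Their values of $\tau_l$ therefore lie in an interval of length at most $nR_m^2\epsilon_0^{-16}$. The covering number in part 2 is at most

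$$\sum_{m<N}\Xi_m,\qquad\Xi_m=\mathbf 1_{\mathcal B_m}(1+nR_m^2\epsilon_0^{-16}).$$

The sequence $(\Xi_m)$ is stationary, and $\mathbb E\Xi_0\le e^{-\kappa n}$ by Cauchy–Schwarz. The maximal ergodic inequality gives

$$\mathbb P\Big(\sup_{N\ge1}\frac1N\sum_{m<N}\Xi_m>n^{-30}\Big)\le n^{30}\,\mathbb E\Xi_0.\qquad∎$$

### E.3 Recovery From an Arbitrary State

The *block* starting at $k$ ends at the first $l\ge k\oplus1$ with $\Theta_l\le\Theta_k/e$, or at $k\oplus2n^9$ if that comes earlier. It includes both endpoints. Call it *successful* if its final angle is at most $\Theta_k/e$. Call it *damaged* if $\hat x_l\notin\mathcal H$ at one of its layers.

**Lemma 8.** Condition on $\mathcal F_k$ and suppose that $0<\Theta_k\le e^{-n}$. Then w.o.p., uniformly in the state, the block starting at $k$ is successful or damaged.

*Proof.* Restart the recursion (6) at layer $k$ from

$$V_k=v_k\,Y_k^\top Y_k/|x_k|^2.$$

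This changes neither the network nor the sequence $(v_l)$, and it gives $\vartheta_k=\Theta_k$ and $|Z_k|^2=2|\hat x_k|^2$. Equations (8)–(14), Lemma 4 and Proposition 3 use the recursion only from their starting layer onward, so they remain valid.

Let $k'=k\oplus\log^3n$. Work on the event where (14) holds from $k$, and where the conclusions of Lemma 4 and Proposition 3 (with $T=n^9$) hold from $k'$. Suppose that the block is neither successful nor damaged. It then continues to $k\oplus2n^9$, with $\hat x_l\in\mathcal H$ throughout.

We have $|Z_k|\le2\sqrt n$. Induction using (14), (8) and (9) shows that, for $k\le l\le k'$,

$$|Z_l|\le6\sqrt n,\qquad|S_l|\le C,\qquad V_l\preceq e^{C(\tau_l-\tau_k)}V_k,\qquad u_l\le e^{C(\tau_l-\tau_k)}u_k\le\delta.$$

Also $(S_l)_{11}\ge1/2$, since $\hat x_l\in\mathcal H$. Write

$$A_k^{-1}A_l=\begin{pmatrix}\lambda_l&0\\\omega_l&\mu_l\end{pmatrix}.$$

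By (8), $\lambda_l\ge e^{\kappa(\tau_l-\tau_k)}$, the sequence $\mu_l$ is nondecreasing with $\mu_l\le e^{C(\tau_l-\tau_k)}$, and

$$\Big|\frac{\omega_{l+1}}{\lambda_{l+1}}-\frac{\omega_l}{\lambda_l}\Big|\le Cs_l\frac{\mu_l}{\lambda_l}.$$

Let $\lambda,\mu,\omega$ be the values at $k'$.

*Case 1: $\mu\le\sqrt\lambda$.* Since $|\omega|u_k\le e^{C\log^3n-n}$,

$$u_{k'}=\frac{u_k\mu}{\lambda+\omega u_k}\le\frac{2u_k}{\sqrt\lambda}.$$

Now $\Theta_{k'}$ is the angle between the first column of $Z_{k'}$ and that column plus $u_{k'}$ times the second. The first column has length at least $\sqrt n/2$, and the second has length at most $6\sqrt n$. Hence $\Theta_{k'}\le Cu_{k'}\le\Theta_k/e$, a contradiction.

*Case 2: $\mu>\sqrt\lambda$.* We have

$$\frac{|\omega|}{\lambda\mu}\le C\sum_{l=k}^{k'-1}s_le^{-\kappa(\tau_l-\tau_k)}\min\Big(1,\frac{e^{C(\tau_l-\tau_k)}}\mu\Big)\le C\mu^{-\kappa'},$$

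using $\min(1,x)\le x^{\kappa'}$ for a sufficiently small $\kappa'>0$. The entries of $\Pi_{k,k'}$ are $1/\lambda$, $1/\mu$, $-\omega/(\lambda\mu)$ and $0$. Therefore $\|\Pi_{k,l}\|\le e^{-\kappa\log^3n}$ for all $l\ge k'$.

By (14), (11) and (13), layers $k',\dots,k'\oplus2\log^2n$ are regular. By Lemma 4, regularity continues through $l=k'\oplus n^9$. Proposition 3 gives

$$\Theta_l\le2u_l\le\Theta_ke^{C\log^3n-n^8/10}\le\Theta_k/e,$$

again a contradiction. ∎

### E.4 Proof of the Bound (3)

Proposition 2 covers $l\le k_1$. For $l\ge k_1$, (5) gives $1-c_l\le Cn^{-28}$. It therefore suffices to prove that

$$\mathbb P\Big(\sup_{l\ge k_1}\Theta_l>C/n\Big)\le3n^{-p},\tag{25}$$

since these layers then contribute $O(1/n)$ to the $L_p$ norm.

Divide the layers from $k_1$ onward into consecutive blocks $[k_j,k_{j+1}]$, $j\ge1$. Let $U_j$ be the maximum of $\log(\Theta_l/\Theta_{k_j})$ over block $j$.

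*Growth within a block.* Rescale $y$ so that $|y_{k_j}|=|x_{k_j}|$. The process $|x_l-y_l|^2\prod_{k_j<i\le l}(1+\alpha_i^2)^{-1}$ is a supermartingale because $\phi$ is $1$-Lipschitz. The process $1/|x_l|$ is a supermartingale because $1/|x|$ is superharmonic for $n\ge3$. Since $\Theta_l\le\pi|x_l-y_l|/|x_l|$, the maximal inequality gives

$$\mathbb P(U_j>Cn^9+2r\mid\mathcal F_{k_j})\le2e^{-r}.\tag{26}$$

*Summing over blocks.* Let $I_j$ indicate that $\Theta_{k_j}\le e^{-n}$ and that block $j$ is neither successful nor damaged. Put

$$H_j=(U_j-n^{10})_++(n^{10}+1)I_j.$$

By Lemma 8 and (26), $\mathbb E[e^{H_j/n^{10}}\mid\mathcal F_{k_j}]\le1+n^{-11}$. Thus $\exp\big(n^{-10}\sum_{j\le J}H_j-Jn^{-11}\big)$ is a supermartingale in $J$. With probability at least $1-e^{-n}$,

$$\sum_{j\le J}H_j\le n^{11}+J/n\qquad\text{for all }J.\tag{27}$$

Work on the events of (24), (27) and Lemma 7. In the first $J$ blocks we have $\tau_l\le2n^{14}+3n^9J$, and hence $1+\log v_l\le n^{15}J$. A unit interval meets at most three blocks. So if $k_J<\zeta$, at most $3n^{-15}J$ of the first $J-1$ blocks are damaged.

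We claim that if $k_J<\zeta$, every layer of block $J$ satisfies

$$\log\Theta_l\le-n^{11}-J/2.\tag{28}$$

By induction, all earlier blocks start with angle at most $e^{-n}$. Each such block changes $\log\Theta$ by at most $-1+H_j$, plus $n^{10}+1$ if it is damaged. Hence, in block $J$,

$$\log\Theta_l\le-n^{12}-(J-1)+3n^{-15}J(n^{10}+1)+\sum_{j\le J}H_j+n^{10}.$$

With (27), this proves (28).

*Conclusion.* If $\zeta=\infty$, then (28) controls all remaining layers. If $\zeta<\infty$, then (28), or (24) when $\zeta=k_1$, combines with part 1 of Lemma 7 to give

$$\Theta_\zeta|x_\zeta|\le\epsilon_0^8m_7(x_\zeta).$$

Rescale $y$ so that $|y_\zeta|=|x_\zeta|$. Then $|y_\zeta-x_\zeta|\le\epsilon_0^8m_7(x_\zeta)$, so $|\phi(y_\zeta)|\le3\epsilon_0^8m_7(y_\zeta)$. Lemma 6 applies to both trajectories. Except with conditional probability $2n^{-p}$, neither direction ever moves by more than $C/n$ after $\zeta$. This proves (25), and hence (3). ∎

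## F Infinite-Depth Limits

**Proof of (4).** Let $\varphi_s$ be the flow of $\dot c=g(c)$, so that $\mathsf c(t)=\varphi_{t/2}(c_0)$. Since $-1\le g'\le0$, the map $\varphi_s$ is $1$-Lipschitz and

$$0\le c+sg(c)-\varphi_s(c)\le s^2g(c)/2.$$

We have $g\le1$ and $\sum_{k<l}s_kg(c_k)=c_l-c_0\le2$. Therefore

$$|c_l-\varphi_{\tau_l}(c_0)|\le\frac12\sum_{k<l}s_k^2g(c_k)\le\min(e_L/8,h_L/2).$$

Next,

$$0\le t_l/2-\tau_l=\frac12\sum_{k<l}s_k\alpha_{k+1}^2\le\min(e_L/4,h_L\tau_l/2).$$

The speed of the flow decreases with time, and at time $\tau$ it is at most $\min(1,2/\tau)$. Hence $|\mathsf c(t_l)-\varphi_{\tau_l}(c_0)|\le\min(e_L/4,h_L)$. Combining these estimates with (3) gives (4). ∎

**Proof of Theorem 2.** Take $\bar\alpha=\sqrt T$. For the input pair $(a,-a)$, the second bound in (5) gives $\theta_l\ge\theta_*(T)>0$. Lemma 1 then gives

$$\Big\|\max_l|q_{l,n}(a,a)-\sigma_l|\Big\|_p\le Cn^{-1/2},$$

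and the same holds for $b$. Since $q_{l,n}(a,b)=c_{l,n}\sqrt{q_{l,n}(a,a)q_{l,n}(b,b)}$,

$$|q_{l,n}(a,b)-q_l|\le|q_{l,n}(a,a)-\sigma_l|+|q_{l,n}(b,b)-\sigma_l|+\sigma_l|c_{l,n}-c_l|.$$

The first bound follows from (3). For the second, use (4) and

$$\kappa\sum_{k\le l}\alpha_k^4\le\frac{t_l}2-\log\sigma_l\le\frac18\sum_{k\le l}\alpha_k^4.$$

If $a=b$, the error at layer $0$ is at least $\sqrt{2/n}$. The error at layer $L$ is at least $e^{t_L/2}-\sigma_L-Cn^{-1/2}\ge\kappa e_L-Cn^{-1/2}$. Together these give the lower bound. ∎

To recover part 1 of Proposition 1, let $q_\infty^\zeta$ be the limit of (2) for the factors $(\zeta_k)\in\ell_2$. The map $(c,s)\mapsto c+sg(c)$ is $1$-Lipschitz in each variable, so

$$|q_l-q_\infty^\zeta|\le C\Big(\sum_{k\le l}|\alpha_{k,L}^2-\zeta_k^2|+\sum_{k>l}\zeta_k^2\Big).$$

The first bound of Theorem 2 then gives the result.

**Proof of Corollary 1.** For fixed $L$, both kernels converge to (2) as $n\to\infty$. If a kernel converges as $\min(n,L)\to\infty$, its deterministic counterpart must therefore converge as $L\to\infty$.

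The converse for the correlation follows from (3). For the covariance, convergence of $q_l(a,a)$ implies that $t_l\le2\sigma_l$ is bounded, so Theorem 2 applies to the first $l$ layers. This proves part 1.

If $t_l\to\infty$, then $\tau_l\ge t_l/(2+\bar\alpha^2)\to\infty$. Thus $c_l\to1$ by (5), while $\sigma_l\to\infty$. This proves part 2.

Finally, suppose that $h_L\to0$. Then $c_l-\mathsf c(t_l)\to0$ and $\log\sigma_l=(1+o(1))\,t_l/2$. For $c_0<1$, the function $\mathsf c$ extends to a homeomorphism from $[0,\infty]$ onto $[c_0,1]$. Part 3 now follows from part 1. ∎
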